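# Classifying Prenex Formulas by the Form of Their Matrix: Where Satisfiability and Implication Are Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search space of prenex formulas is often specified by the propositional form of the matrix. We classify all propositional forms for first-order logic with function symbols and without equality, over arbitrary interpretations. For every Boolean function $R$, satisfiability of the prenex sentences with a matrix $R(A_1,\dots,A_k)$ is either decidable in polynomial time or co-r.e.-complete, and an explicit criterion on $R$ tells which. Implication is classified in the same way for every pair of forms. For function-free languages with unbounded arities we give a coarser classification: implication between prenex conjunctive normal forms with at most $M$ clauses of at most $L$ literals is decidable exactly when $ML\le 2$. With function symbols it is decidable only when $ML=1$.

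## 1 Introduction

A system for Inductive Logic Programming searches a space of formulas ordered by implication. To discard inconsistent or redundant hypotheses, it has to test satisfiability and implication in that space. For universally quantified function-free theories both tests are decidable. Nienhuys-Cheng, Van Laer, Ramon and De Raedt [NLRR00] proposed to search among prenex conjunctive normal forms (PCNF) with existential variables. They gave a refinement operator and studied it on spaces with at most $M$ clauses of at most $L$ literals, with and without function symbols. They asked what should replace subsumption and resolution for such formulas. Behind this question lies a more basic one: for which matrices is there an exact test at all?

Answers are known for particular matrices. For function-free sentences, Lewis and Goldfarb [LG73] record that satisfiability is decidable with two atomic subformulas, and prove it undecidable with five. Goldfarb later reduced five to four (see [BGG97]). With function symbols, Hanschke and Würtz [HW93] and Devienne, Lebègue and Routier (see [DLPRW96]) proved undecidability for the form $A\wedge(\neg B\vee C)\wedge\neg D$. For universal clauses with function symbols, Schmidt-Schauß [SS88] showed that implication is undecidable, but decidable if the implying clause has two literals. For function-free quantified conjunctions of atoms, without negation, implication is decidable [CMM15] and in NP [BM17]. The classification in [BGG97] by prefix and vocabulary is complete, but we know of no complete classification by matrix.

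We give one, in the spirit of Schaefer's dichotomy for propositional satisfiability [S78]. Allow function symbols, exclude equality, and fix any Boolean function as the form of the matrix. Satisfiability is decidable in polynomial time in three cases:

- The matrix holds when all its atoms are true, or when all are false.
- It is equivalent to a conjunction of atoms and negative clauses, or of negated atoms and positive clauses.
- It is equivalent to the exclusive or of two atoms.

For **every** other form the problem is undecidable (Theorem 18). For instance, $A\oplus B$ is decidable, whereas $(A\oplus B)\wedge\neg C$, $A\oplus B\oplus C\oplus D$ and "$A,B,C$ are not all equal" are not. A classification of implication for every pair of forms follows.

One motive of [NLRR00] was to use existential variables in place of function symbols. We show that this moves the border of decidability. For PCNF with at most $M$ clauses of at most $L$ literals, and no bound on arities or variables, Theorem 24 gives the following table. Its upper right entry already follows from [HW93].

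| Language | Satisfiability is decidable iff | Implication is decidable iff |
|---|---|---|
| with function symbols | $M=1$ or $L=1$ | $ML=1$ |
| function-free | $M=1$ or $L=1$ | $ML\le 2$ |

Section 2 defines the forms in the three cases above, which we call *tame*, and Section 3 decides them. Section 4 reduces every other form to one of seven obstructions. Section 5 proves that each obstruction is undecidable. Section 6 treats function-free languages.

## 2 Forms of Prenex Formulas

The first subsection fixes notation and recalls a criterion for unifiability. The second defines the tame forms.

### 2.1 Preliminaries

We use first-order logic without equality, and interpretations may be infinite. Unless a language is named, the symbols are part of the input. We use Skolemization and Herbrand's theorem freely.

**Definition 1.** A *form* is a Boolean function $R$ on a finite nonempty set $K$ of *letters*. A *sentence of form $R$* is a closed prenex formula whose matrix results from a fixed propositional formula for $R$ by substituting an atom for each letter. The atoms need not be distinct, and the prefix is arbitrary.

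$\mathrm{SAT}(R)$ is the satisfiability problem for these sentences. $\mathrm{IMP}(R,R')$ asks whether $\phi\models\psi$, for $\phi$ of form $R$ and $\psi$ of form $R'$.

We identify a truth assignment with its set of true letters, so that $R$ is a family of subsets of $K$. Small sets are written as words. Thus $a\vee b$ is the family $\{a,b,ab\}$. The complement of $X\subseteq K$ is $\overline X$.

**Definition 2.** Represent finitely many terms or atoms by an acyclic graph in which each variable has one node. An equivalence relation on the nodes is *valid* if

- equivalent non-variable nodes have the same head symbol and equivalent corresponding children, and
- the child relation on equivalence classes is acyclic.

**Theorem 3 [PW78].** *A set of pairs of nodes is simultaneously unifiable iff it is contained in a valid equivalence. In that case the least equivalence that contains the pairs and is closed under passing to corresponding children is valid. Unifiability is decidable in linear time.*

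### 2.2 Tame forms

A family $R$ is *convex* if $X\subseteq W\subseteq Y$ and $X,Y\in R$ imply $W\in R$.

**Definition 4.** A form $R$ is *tame* if one of the following holds.

1. $\emptyset\in R$ or $K\in R$.
2. $R$ is empty, or $R$ is convex and has a least or a greatest member.
3. $R$ is $a\oplus b$ for two letters $a,b$, and does not depend on the other letters.

Otherwise $R$ is *wild*.

Suppose $R$ is convex with least member $U$. Then $X\in R$ iff $U\subseteq X$ and $X$ is contained in a member of $R$. So $R$ is the conjunction of the letters of $U$ and some negative clauses. Conversely, each such conjunction satisfies item 2. The case of a greatest member is dual.

*Example 1.* The form $a\wedge(\neg b\vee\neg c)=\{a,ab,ac\}$ is tame. The form $a\wedge(\neg b\vee c)\wedge\neg d=\{a,ac,abc\}$ is wild. It is not convex, because it omits $ab$.

## 3 Tame Forms are Decidable

A refutation of an exclusive or is an odd cycle of ground atoms. We show that if there is such a cycle, there is one of length one.

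**Lemma 5.** *Let $A,B$ be atoms, possibly with common variables. Then $\forall\bar x\,(A\oplus B)$ is unsatisfiable iff $A$ and $B$ are unifiable.*

**Proof** Consider the graph on ground atoms with the edges $\{A\sigma,B\sigma\}$. The sentence is satisfiable iff this graph is bipartite. A unifier gives a loop.

Conversely, let $\sigma_1,\dots,\sigma_n$ give the edges of a closed walk of odd length. For each subexpression $t$ of $A$ or $B$, let $\mu(t)$ be the set of expressions that occur an odd number of times in $t\sigma_1,\dots,t\sigma_n$. This set is nonempty because $n$ is odd. Every vertex occurs an even number of times as an endpoint of an edge of the walk, so $\mu(A)=\mu(B)$.

Let $t=g(t_1,\dots,t_m)$. All members of $\mu(t)$ have head $g$. Moreover, $\mu(t_j)$ consists of the terms that are the $j$-th argument of an odd number of members of $\mu(t)$. Hence $\mu(t)$ determines $g$ and each $\mu(t_j)$, and the maximal depth in $\mu(t_j)$ is smaller than in $\mu(t)$. The equivalence $\mu(t)=\mu(t')$ is therefore valid, and Theorem 3 applies. ∎

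**Theorem 6.** *If $R$ is tame, then $\mathrm{SAT}(R)$ is decidable in polynomial time.*

**Proof** Skolemize the input. This preserves its form. In case 1 of Definition 4, a model is obtained by making all predicates false or all true. Case 3 is Lemma 5. If $R$ is empty, there is no model.

In the rest of case 2 we may assume, by complementing all predicates if necessary, that the sentence consists of positive unit clauses and negative clauses. It is unsatisfiable iff some negative clause has a ground instance all of whose atoms are instances of the units. To test this, assign a fresh copy of a unit to each atom of a negative clause and unify simultaneously. The number of such tests depends only on $R$. ∎

## 4 Every Wild Form Contains an Obstruction

**Definition 7.** A *minor* of $R$ is a form obtained by renaming letters and repeating the following operations.

- *Identification:* partition $K$ into nonempty blocks and substitute one letter for each block.
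- *Projection:* delete a letter from $K$ and from all members of $R$.
- *Complementation:* replace each member $X$ by $\overline X$.

**Lemma 8.** *Let $R'$ be a minor of $R$. From a universal sentence of form $R'$ we can compute an equisatisfiable universal sentence of form $R$, without new function symbols.*

**Proof** For an identification, repeat atoms. For a projection, substitute $Q(\bar x)$ for the deleted letter, where $Q$ is a new predicate and $\bar x$ lists all variables. For a complementation, keep the atoms and complement the predicates of a model. ∎

**Definition 9.** The *obstructions* are the following forms.

- **O1.** Any $R$ on $a,b,c$ with $\{a,b\}\subseteq R\subseteq\{a,b,c,bc\}$.
- **O2.** $a\oplus b\oplus c\oplus d$.
- **O3.** $\{b,ac\}$ on $a,b,c$.
- **O4.** $(a\vee b)\wedge(\neg b\vee\neg c)$.
- **O5.** Any $R$ on $p,a,b,q$ that contains $p$ and $pab$ and implies $(p\vee b)\wedge(\neg a\vee b)\wedge(\neg a\vee\neg q)$.
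- **O6.** $(\neg a\vee\neg b)\wedge(a\vee b\vee c)$.
- **O7.** $(\neg a\vee\neg b\vee\neg c)\wedge(a\vee b\vee c)$.

We begin with three letters. The nonempty proper subsets form a hexagon
$$a,\quad ab,\quad b,\quad bc,\quad c,\quad ac,$$
in which complementary sets are opposite. A *short arc* is a set of at most three consecutive points, possibly empty.

**Lemma 10.** *A form on three letters that omits $\emptyset$ and $abc$ is a short arc, is the exclusive or of two letters, or has an obstruction as a minor.*

**Proof** Renaming and complementation generate all twelve symmetries of the hexagon. Up to symmetry, the subsets that are not short arcs are these:

- Two points: $\{a,b\}$, which is O1, and $\{b,ac\}$, which is O3.
- Three points: $\{a,b,c\}$ and $\{a,b,bc\}$, both O1.
- Four points: the two missing points are at distance 1, 2 or 3. This gives O4, the form $\{a,b,c,bc\}$ of O1, and $a\oplus b$, respectively.
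- Five points: O6.
- Six points: O7. ∎

**Theorem 11.** *Every wild form has an obstruction as a minor.*

**Proof** Suppose $R$ is wild and has no such minor. Then $R$ is nonempty and omits $\emptyset$ and $K$. By Lemma 10, each identification of $R$ to three blocks is a short arc or an exclusive or. We reach a contradiction in four steps.

*Step 1: $R$ contains no two complementary sets.* Let $R^*=\{X: X,\overline X\in R\}$, and suppose $R^*$ is nonempty. A short arc contains no opposite points. An exclusive or is closed under complements and contains exactly two of the three singletons. So in each partition of $K$ into three blocks, an even number of blocks lie in $R^*$.

The indicator $\chi$ of $R^*$ also satisfies $\chi(\emptyset)=0$ and $\chi(X)=\chi(\overline X)$. It follows that $\chi(X\cup Y)=\chi(X)+\chi(Y)\pmod 2$ for all disjoint $X,Y$. Thus $\chi(X)=|X\cap T|\bmod 2$ for some nonempty $T$, and $|T|$ is even because $\chi(K)=0$.

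Suppose $X\in R\setminus R^*$. Both $X$ and $\overline X$ meet $T$ in an even number of letters, so one of them contains at least two letters of $T$. Split off one such letter as a third block. This block lies in $R^*$, so the identification is an exclusive or. Then $\overline X\in R$, a contradiction. Hence $R=R^*$.

If $|T|=2$, then $R$ is tame. Otherwise, projecting to $T$ and merging all but three of its letters into one block gives O2. This proves Step 1.

All identifications to three blocks are now short arcs. A short arc that contains two points at distance 2 contains the point between them. So for $X,Y\in R$:

- **(U)** If $X\cap Y=\emptyset$, then $X\cup Y\in R$.
- **(I)** If $X\cup Y=K$, then $X\cap Y\in R$.

Every identification of $R$ inherits (U), (I) and Step 1, and omits the empty and the full set.

*Step 2: if $X,Y\in R$, then $X\cap Y\in R$ or $X\cup Y\in R$.* Suppose neither is in $R$. Consider the blocks
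$$p=X\cap Y,\quad a=X\setminus Y,\quad b=Y\setminus X,\quad q=\overline{X\cup Y}.$$
They are nonempty, by (U), (I) and the incomparability of $X$ and $Y$. The identification $R'$ contains $pa,pb$ and omits $p,pab$. We exclude further sets in turn:

- $aq$ and $bq$, by Step 1;
- $a$ and $b$, since (U) would give $pab$;
- $paq$ and $pbq$, since (I) would give $p$;
- $q$, since (U) would give $paq$;
- $abq$, since (I) would give $a$.

Only $ab$ and $pq$ remain, and they are complementary. If $pq\in R'$, deleting $p$ gives $\{a,b,q\}$. Otherwise, deleting $q$ and complementing gives $\{a,b\}$ or $\{a,b,p\}$. All of these are O1.

*Step 3: $R$ is convex.* Suppose $X\subset W\subset Y$, with $X,Y\in R$ and $W\notin R$. Use the nonempty blocks
$$p=X,\quad a=W\setminus X,\quad b=Y\setminus W,\quad q=\overline Y.$$
The identification contains $p,pab$ and omits $pa,\emptyset,pabq$. By Step 1 it omits $q$ and $abq$. It omits $a$, since (U) would give $pa$. It omits $aq$ and $paq$, since (I) with $pab$ would give $a$ or $pa$. These eight sets are exactly those that falsify a clause of O5. So the identification is O5.

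*Step 4.* Since $R$ is convex and wild, it has at least two minimal and at least two maximal members. By Step 2, each minimal member is contained in each maximal one. By convexity, $R=R^+\wedge R^-$, where $R^+$ says "contains a minimal member" and $R^-$ says "is contained in a maximal member". The first depends only on letters in the union of the minimal members. The second depends only on the other letters.

The monotone function $R^+$ is not a conjunction of letters. So it has a prime implicate that is a positive clause with at least two letters. By monotonicity and primality, the projection of $R^+$ to these letters is exactly this clause. Dually, $R^-$ projects to a negative clause with at least two letters.

The two sets of letters are disjoint, so $R$ projects to the conjunction of the two clauses. Identification gives $(a\vee b)\wedge(\neg b'\vee\neg c)$, and then O4. This is the final contradiction. ∎

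## 5 Wild Forms are Undecidable

We first encode Post's correspondence problem (PCP) by one reversible rule. We then show that a different rule can be placed between each two atoms of a matrix. Finally we choose these rules for each obstruction.

### 5.1 A reversible rule

Terms in this section are built from the constants $0,1$ and a binary symbol $f$. Both $\langle s,t\rangle$ and $[s\mid t]$ stand for $f(s,t)$, and $[s_1,\dots,s_j\mid t]$ is the usual list notation. For a binary word $g$, the term $g(t)$ is the list of the letters of $g$ with tail $t$.

A *rule* $l\to r$ is a pair of tuples of terms of the same length. It denotes the relation $\{(l\theta,r\theta):\theta\text{ ground}\}$.

An instance $I$ of PCP is a list of pairs $(g_1,h_1),\dots,(g_m,h_m)$ of binary words. It is *solvable* if $g_{j_1}\cdots g_{j_t}=h_{j_1}\cdots h_{j_t}$ for some nonempty sequence of indices. Solvability is r.e.-complete [P46]. We may assume that every pair is listed twice in succession. Put
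$$
\begin{aligned}
l&=\bigl([\langle x,y\rangle\mid u],\ [\langle g_1(x),h_1(y)\rangle,\dots,\langle g_m(x),h_m(y)\rangle\mid v],\ z,\ [0\mid z']\bigr),\\
r&=\bigl(u,\ v,\ [\langle x,y\rangle\mid z],\ z'\bigr),\\
\alpha&=\bigl([\langle g_1(0),h_1(0)\rangle,\dots,\langle g_m(0),h_m(0)\rangle\mid v],\ v,\ 0,\ z'\bigr),\\
\beta&=\bigl([\langle x,x\rangle\mid u],\ v,\ z,\ [0\mid 0]\bigr).
\end{aligned}
$$
Rename the variables of $\alpha$ and $\beta$ apart from each other and from $l,r$. The first two components implement the queue encoding of PCP from [HW93]. The last two are a history and a countdown.

A *configuration* is a 4-tuple of ground terms. Ground instances of $\alpha$ are *starts*, and ground instances of $\beta$ are *goals*.

**Lemma 12.**

1. *The rule $l\to r$ is the graph of an injective partial function $\nu$. Its connected components are finite paths. Each path has at most one start and at most one goal.*
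2. *If $I$ is unsolvable, no path has both a start and a goal.*
3. *If $I$ is solvable, then for some even and for some odd $n\ge2$ there is a* run*: configurations $\gamma_0,\dots,\gamma_{n+1}$ such that $\gamma_{i+1}=\nu(\gamma_i)$, $\gamma_0$ is a start and $\gamma_n$ is a goal.*

**Proof** The tuples $l$ and $r$ have the same variables, so each ground instance of one determines the instance of the other. A step enlarges the third component and shrinks the fourth, and a start has no predecessor. This proves item 1.

Call $\langle g_j(x),h_j(y)\rangle$ the $j$-th extension of $\langle x,y\rangle$. Let $e_1,\dots,e_m$ be the extensions of $\langle0,0\rangle$, and let $e_{im+j}$ be the $j$-th extension of $e_i$. Then $I$ is solvable iff some $e_i$ has two equal components.

Follow a path from a start $\gamma_0$ with first component $\Lambda$. Induction on $i$ shows the following whenever $\gamma_i$ exists:

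- $\Lambda$ begins with $e_1,\dots,e_{(i+1)m}$;
- the first component of $\gamma_i$ is $\Lambda$ with $i$ entries removed;
- the second component of $\gamma_i$ is $\Lambda$ with $(i+1)m$ entries removed.

So if $\gamma_n$ is a goal, then $e_{n+1}$ has equal components. This proves item 2.

Conversely, suppose $e_{n+1}$ has equal components. The list $\Lambda=[e_1,\dots,e_{(n+2)m}\mid0]$ and a countdown of $n+1$ zeros with tail $0$ give a run. Solutions can be repeated, and $e_{2j-1}=e_{2j}$ for all $j$. So $n$ can be taken large and of either parity. ∎

### 5.2 Networks

**Definition 13.** A *network* for a form $R$ consists of a number $D$ and, for each unordered pair of distinct letters, at most one oriented rule $(a,b): l'\to r'$ on $D$-tuples. Its *states* are the $D$-tuples of ground terms.

A *label* is a map $K\to\{0,1,*\}$ such that every replacement of the stars by truth values satisfies $R$. A *labelling* gives each state $s$ a label, whose value at the letter $a$ is written $a(s)$.

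A *clash* is a pair $(s,s')$ in the rule of some $(a,b)$ with $\{a(s),b(s')\}=\{0,1\}$. Here $s=s'$ is allowed. A labelling without clashes is *proper*.

We often use the following observation. If $R$ implies a non-tautological clause, then every label makes some literal of that clause true by a value $0$ or $1$.

**Lemma 14.** *From a network for $R$ we can compute a universal sentence of form $R$ that is satisfiable iff the network has a proper labelling. Its compound terms come from a single copy of each rule.*

**Proof** All atoms $A_a$, for $a\in K$, have the same predicate. They share a $D$-tuple $\bar s$ of distinct variables. The argument places are divided into groups.

- Each letter $a$ has a group of $D$ places, in which $A_a$ has $\bar s$.
- Each rule $(a,b):l'\to r'$ has a group of $3D$ places. Here $A_a$ has $(\bar s,\bar w,\bar w)$ and $A_b$ has $(l',r',\bar s)$, where $\bar w$ is a tuple of distinct variables.
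- Each pair $\{a,b\}$ without a rule has one place, in which $A_a$ has $0$ and $A_b$ has $1$.

All remaining places hold distinct new variables. We rename so that every variable outside $\bar s$ occurs in only one atom and only one group.

Let the *port* $(s,a)$ be the set of ground instances of $A_a$ with $\bar s=s$. Ports $(s,a)$ and $(s',a)$ are disjoint if $s\ne s'$. Now let $a\neq b$. In every group except that of $\{a,b\}$, one of $A_a,A_b$ holds only distinct new variables. So the ports $(s,a)$ and $(s',b)$ never meet if the pair has no rule. If it has a rule oriented $(a,b)$, they meet iff $(s,s')$ is in that rule.

Given a Herbrand model, put $a(s)=1$ if all atoms in the port $(s,a)$ are true, $a(s)=0$ if all are false, and $a(s)=*$ otherwise. The atoms share only $\bar s$, so each replacement of the stars is realized by a ground instance of the matrix. Thus these are labels. Ports that meet cannot have the values $0$ and $1$, so the labelling is proper.

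Given a proper labelling, make a ground atom true iff it lies in a port with value $1$. Every atom in a port with value $0$ is then false. So every ground instance of the matrix is true. ∎

### 5.3 Networks for the obstructions

We say that a network *encodes* $I$ if it has a proper labelling exactly when $I$ is unsolvable. Let $S$, $G$ and $C$ be the sets of starts, goals and all configurations. The product of any two of these sets is a rule, obtained by giving the two sides disjoint variables. Labels are written as strings, with the letters in the order of Definition 9.

**Lemma 15.** *For O1–O5, the following networks on configurations encode $I$.*

| Form | Rules |
|---|---|
| O1 | $(b,a):\nu$; $\ (a,c):S\times C$; $\ (b,c):G\times C$ |
| O2 | the rules for O1, and $(c,d):C\times C$ |
| O3 | $(b,a):\nu$; $\ (a,c):S\times G$ |
| O4 | $(a,c):\nu$; $\ (c,b):S\times S$; $\ (a,b):G\times G$ |
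| O5 | $(b,a):\nu$; $\ (p,a):S\times S$; $\ (q,b):G\times G$ |

**Proof** Let $I$ be unsolvable. The following labellings exist by Lemma 12, and comparison with the table shows that they are proper.

- O1: alternate $100$ and $010$ along each path, so that starts get $010$ and goals get $100$.
- O2: do the same, with $d=0$ everywhere.
- O3: alternate $101$ and $010$ along each path, so that starts and goals get $010$.
- O4: use $10*$ on paths with a start, and $*10$ elsewhere.
- O5: use $1110$ on paths with a start, and $1000$ elsewhere.

Now let $I$ be solvable. Suppose there is a proper labelling, and take a run.

*O1.* Take $n$ even. The form implies $\neg a\vee\neg b$, $\neg a\vee\neg c$ and $a\vee b\vee c$. If one of $a(\gamma_0),c(\gamma_0)$ were $1$, the other would be $0$, which is a clash. So $b(\gamma_0)=1$ and $a(\gamma_0)=0$.

By the rule $(a,c)$, no state has $c=1$. So every state has $(a,b)=(1,0)$ or $(0,1)$, and the rule $(b,a)$ makes these alternate along the run. Hence $a(\gamma_1)=1$, $c(\gamma_1)=0$ and $b(\gamma_n)=1$. This is a clash for $(b,c)$.

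*O2.* Take $n$ even. Labels have no stars. By the rule $(c,d)$, the letters $c$ and $d$ have one common value $\varepsilon$ at all states. So $a\ne b$ everywhere, and $a$ alternates along the run. The other two rules give $a(\gamma_0)=\varepsilon=b(\gamma_n)$. But $a(\gamma_0)=a(\gamma_n)\ne b(\gamma_n)$.

*O3.* Take $n$ odd. The only labels are $010$ and $101$, and they alternate along the run. So $a(\gamma_0)\ne c(\gamma_n)$, a clash.

*O4.* If $a(\gamma_0)\neq1$, then $b(\gamma_0)=1$ and $c(\gamma_0)=0$, a clash. So $a(\gamma_0)=1$. If $a(\gamma_i)=1$, then $c(\gamma_{i+1})\ne0$, hence $b(\gamma_{i+1})=0$ and $a(\gamma_{i+1})=1$. At $\gamma_n$ this is a clash for $(a,b)$.

*O5.* At $\gamma_0$ we have $p=1$ or $b=1$. If $p=1$, then $a\ne0$, so again $b=1$. If $b(\gamma_i)=1$, then $a(\gamma_{i+1})\neq0$, hence $b(\gamma_{i+1})=1$ and $q(\gamma_{i+1})=0$. At $\gamma_n$ this is a clash for $(q,b)$. ∎

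The forms O6 and O7 are implied by $a\oplus b$. By Lemma 5, an unsatisfiable sentence must therefore have unifiable atoms for $a$ and $b$. For O7 this holds for every pair of letters, so no rule of the network can be $\nu$ itself. We divide a step between two rules. Below, $U,V,W$ and their primed versions denote disjoint 4-tuples of new variables, or their values.

**Lemma 16.** *For O6, the following network on triples of configurations encodes $I$:*
$$
\begin{aligned}
(a,b)&:\ (U,V,W)\to(V,U,W),\\
(c,a)&:\ (l,\alpha,l)\to(U,V,r),\\
(c,b)&:\ (U',V',W')\to(U,V,\beta).
\end{aligned}
$$

**Proof** Suppose there are a run and a proper labelling. A label with $c\ne1$ has $\{a,b\}=\{0,1\}$. So the first rule forces $c(\gamma_0,\gamma_0,\gamma_0)=1$.

Suppose $c(\gamma_i,\gamma_0,\gamma_i)=1$ and $i<n$. By the second rule, all states $(U,V,\gamma_{i+1})$ have $a\ne0$, hence $b=0$. By the first rule they all have $a\ne1$, hence $c=1$. By induction, the states $(U,V,\gamma_n)$ have $b=0$ and $c=1$. This is a clash for the third rule.

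Now let $I$ be unsolvable. Let $Z$ consist of the starts and of all configurations strictly after a start or a goal on their path. By Lemma 12, $Z$ contains no goal. Fix a linear order on configurations, and give $(U,V,W)$ the label

- $*01$, if $W\in Z$;
- $0{*}1$, if $W$ is a goal;
- otherwise $10*$, $*01$ or $01*$, according as $U<V$, $U=V$ or $U>V$.

For the first rule, the two compared values are equal or one is a star. For the third rule, the target has $b=*$. A source of the second rule is a state $(W,V,W)$ in which $V$ is a start. Its value of $c$ is a star unless $W\in Z$, $W$ is a goal, or $W=V$. In each of these cases $\nu(W)\in Z$, so the target has $a=*$. ∎

**Lemma 17.** *For O7, the following network on pairs of configurations encodes $I$:*
$$
(c,a):\ (l,V)\to(U',r),\qquad
(c,b):\ (U,V)\to(V,V'),\qquad
(a,b):\ (\alpha,\beta)\to(\alpha,\beta).
$$

**Proof** The labels are the strings that contain both $0$ and $1$. Suppose there are a run and a proper labelling. If $c(U,V)=\varepsilon\in\{0,1\}$, we say that row $U$ and column $V$ *carry* $\varepsilon$. We have:

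(†) If row $U$ and column $V$ both carry $\varepsilon$, and $\nu(U)$ is defined, then $c(V,\nu(U))=1-\varepsilon$.

Indeed, by the first two rules neither $a$ nor $b$ has the value $1-\varepsilon$ at that state.

By the third rule, $c(\gamma_0,\gamma_n)$ is a truth value $\varepsilon$. So row $\gamma_0$ and column $\gamma_n$ carry $\varepsilon$. By (†), row $\gamma_n$ carries $1-\varepsilon$.

Suppose row $\gamma_i$ carries $\varepsilon$, where $i\le n$. Apply (†) first to row $\gamma_i$ and column $\gamma_n$, and then to row $\gamma_n$ and column $\gamma_{i+1}$. This gives
$$c(\gamma_n,\gamma_{i+1})=1-\varepsilon,\qquad c(\gamma_{i+1},\gamma_{n+1})=\varepsilon .$$
So row $\gamma_{i+1}$ carries $\varepsilon$, and by induction both equations hold for all $i\le n$. The first equation for $i=n$ contradicts the second for $i=n-1$.

Now let $I$ be unsolvable. Put $\lambda(U)=1$ if the path of $U$ has a start, and $\lambda(U)=0$ otherwise. At the state $(U,V)$ put $a=\lambda(V)$ and $b=1-\lambda(U)$. Put $c=*$ if $\lambda(U)=\lambda(V)$, and $c=\lambda(U)=1-\lambda(V)$ otherwise.

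These strings are labels. The first two rules have no clash, because their targets have $a=\lambda(U)$ and $b=1-\lambda(V)$ respectively, where $(U,V)$ is the source. In the third rule, $a=b=0$. ∎

### 5.4 The classification

**Theorem 18.** *Consider first-order logic with function symbols and without equality. If $R$ is tame, then $\mathrm{SAT}(R)$ is decidable in polynomial time. If $R$ is wild, then $\mathrm{SAT}(R)$ is co-r.e.-complete. Hardness holds already for universal sentences with one unary predicate, one binary function symbol and two constants.*

**Proof** The tame case is Theorem 6. Satisfiability is always co-r.e. For wild $R$, Theorem 11 and Lemmas 8 and 14–17 reduce unsolvability of PCP to satisfiability of universal sentences of form $R$ over $f,0,1$.

Finally, replace each atom $Q(t_1,\dots,t_j)$ by $P([t_Q,t_1,\dots,t_j\mid0])$, where the $t_Q$ are distinct ground terms. This renames the ground atoms injectively, so it preserves satisfiability in both directions. ∎

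**Corollary 19.** *In the same logic, let $R,R'$ be forms on disjoint sets of letters. Then $\mathrm{IMP}(R,R')$ is decidable in polynomial time if $R\wedge\neg R'$ is tame, and r.e.-complete otherwise.*

**Proof** The prenex form of $\phi\wedge\neg\psi$ has form $R\wedge\neg R'$. Conversely, $\forall\bar x\,(R(\bar A)\wedge\neg R'(\bar B))$ is unsatisfiable iff $\forall\bar x\,R(\bar A)\models\exists\bar x\,R'(\bar B)$. ∎

## 6 Function-Free Search Spaces

As in [NLRR00], a function-free formula may contain constants. For $M,L\ge1$, let $\mathcal S(M,L)$ be the set of PCNF with at most $M$ clauses of at most $L$ literals each. We do not bound the arities, since such a bound would leave only finitely many function-free formulas up to renaming and vacuous quantifiers.

### 6.1 A clause with two literals

The rule in Section 5.1 uses $f$ in many different terms. In the Skolem form of a function-free formula, each function symbol heads only one term. We show that this makes unification along a chain of clause instances local.

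**Lemma 20.** *Let $l,r,\sigma,\tau$ be nonempty tuples of terms of equal length. Suppose that each function symbol of positive arity in $l,r$ heads only one subterm of $l,r$, which may occur repeatedly, and does not occur in $\sigma,\tau$. Then it is decidable whether the rule $l\to r$ leads from a ground instance of $\sigma$ to a ground instance of $\tau$ in finitely many steps.*

**Proof** Rename $\sigma$ and $\tau$ apart. Zero steps is a unification test, so consider $n\ge1$ steps. Let $V$ be the set of subterms of $l,r$, and let $h=|V|$.

Form a term graph with nodes $(i,v)$ for $1\le i\le n$ and $v\in V$, and nodes $(0,v)$ for the subterms $v$ of $\sigma,\tau$. We call $i$ the *position* of $(i,v)$. The children of a node have the same position. A chain of $n$ steps exists iff the *base pairs*
$$((0,\sigma_k),(1,l_k)),\qquad((i,r_k),(i+1,l_k))\ \ (1\le i<n),\qquad((n,r_k),(0,\tau_k))$$
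are simultaneously unifiable. We measure distances between positions on the cycle $\mathbb Z_{n+1}$. Thus base pairs have length $1$.

A node is *outer* if its position is within distance $h$ of $0$, and *inner* otherwise. The number of outer nodes has a computable bound $J$ that does not depend on $n$. Put $B_0=2h$ and $B_{j+1}=2B_j+4h$.

*Claim.* If the base pairs are unifiable, the least equivalence $\sim$ of Theorem 3 is generated by pairs of length at most $B_J$.

For a class $Q$, let $N(Q)$ be its set of compound nodes. Call a set *$b$-connected* if any two of its nodes are joined by a sequence in the set with consecutive distances at most $b$. List the classes so that parents precede children. We prove by induction along the list that $N(Q)$ is $B_j$-connected, where $j$ counts the classes up to and including $Q$ that have an outer node.

Let $b\ge B_0$ be the bound reached before $Q$. Since $\sim$ is least, $Q$ is connected by base pairs and by pairs of corresponding children of equivalent compound nodes. Those compound nodes lie in earlier classes. By induction we can subdivide, so that only compound nodes at distance at most $b$ are used. By the hypothesis on symbols, two equivalent compound nodes are both at position $0$, or are copies of the same term of $V$. Hence $Q$ is connected by *links* of three kinds:

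- base pairs;
- pairs within position $0$;
- *parallel* pairs $((i,v),(i',v))$ of length at most $b$.

If $N(Q)$ is empty or lies at position $0$, there is nothing to prove. Otherwise all its nodes are copies of one term $t\in V$. Let $\Gamma$ be the graph on $V$ with the edges $\{r_k,l_k\}$. For each $v$ in the component of $t$, fix a path from $v$ to $t$ of length less than $h$. Following this path by base pairs gives an integer $\delta(v)$, with $|\delta(v)|<h$ and $\delta(t)=0$, such that
$$(i,v)\sim\pi(i,v):=(i+\delta(v),\,t)\qquad\text{for every inner node }(i,v).$$

Consider a path of links that starts in $N(Q)$ and visits only inner nodes. Its terms stay in the component of $t$, so $\pi$ maps it into $N(Q)$. The map $\pi$ fixes the inner nodes of $N(Q)$ and preserves the length of parallel pairs. It sends base pairs to pairs of length less than $2h\le b$. So if $Q$ has no outer node, $N(Q)$ is $b$-connected.

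Suppose $Q$ has an outer node. From an inner node of $N(Q)$, follow links to the first outer node. The last inner node on the way is within $b+h$ of position $0$, and its image under $\pi$ is within $b+2h$. So every node of $N(Q)$ is joined inside $N(Q)$, by steps of length at most $b$, to a node within $b+2h$ of position $0$. Hence $N(Q)$ is $(2b+4h)$-connected.

This completes the induction. At most $J$ classes have an outer node, so all links have length at most $B_J$. The claim follows.

Thus a chain of $n$ steps exists iff some set of pairs of length at most $B_J$ generates a valid equivalence that contains the base pairs. Such a set is described by finitely many sets of positions, one for each choice of two subterms and an offset between $-B_J$ and $B_J$. The generated equivalence, the condition on heads and children, and acyclicity are all definable in monadic second-order logic on the ordered positions $0,\dots,n$. We can therefore compute a monadic second-order sentence that holds exactly for the suitable $n\geq1$. Satisfiability of such sentences on finite words is decidable [B60]. ∎

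**Theorem 21.** *Let $\phi$ be a function-free clause with at most two literals, and let $\psi$ be any clause, both closed by arbitrary prefixes. Then $\phi\models\psi$ is decidable.*

**Proof** Skolemize $\phi$ and $\neg\psi$ separately, with new symbols. We obtain one clause and finitely many unit clauses. If the literals of the first clause all have the same sign, the form is tame.

Otherwise the clause is a definite clause with one body atom. The set is then unsatisfiable iff this clause leads from an instance of a positive unit to an instance of the atom of a negative unit. Write all atoms as tuples of one length, with the predicate as a constant in the first place and a constant as padding. Lemma 20 then applies to each pair of units. ∎

### 6.2 Larger matrices

With two rules, one Skolem term is enough. One rule stores applications of $f$ in a buffer, and the other reads them.

**Lemma 22.** *From a PCP instance $I$ we can compute tuples $\sigma,\tau$ and two rules $l_1\to r_1$, $l_2\to r_2$ with the following properties. Their only compound term is one occurrence of $f(x,y)$ in $r_2$. The rules lead from an instance of $\sigma$ to an instance of $\tau$ iff $I$ is solvable.*

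**Proof** Take $l,r,\alpha,\beta$ from Section 5.1. For each subterm $t$ of these tuples, let $\hat t$ be a new variable if $t$ is compound, and $t$ itself otherwise. The *cell* of $t=f(t',t'')$ is $(1,\hat{t'},\hat{t''},\hat t)$. Let $B$ be the concatenation of all these cells, say $k$ of them. Let $Z_1,\dots,Z_k$ be 4-tuples of new variables, and let $x,y$ be new. Put
$$
\begin{aligned}
\sigma&=(W,W,0,\dots,0),\qquad \tau=(\hat\alpha,\hat\beta,B),\\
l_1\to r_1&:\quad (U,\hat l,B)\to(U,\hat r,B),\\
l_2\to r_2&:\quad (U,W,Z_1,\dots,Z_k)\to(U,W,Z_2,\dots,Z_k,(1,x,y,f(x,y))).
\end{aligned}
$$

In a reachable state, every cell that begins with $1$ is a true application of $f$. So if $B\theta$ is the buffer of a reachable state, induction on $t$ gives $\hat t\theta=t\theta$. The first rule therefore performs a step of $\nu$ on the second configuration. A reachable instance of $\tau$ thus shows that a start leads to a goal.

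Conversely, $k$ uses of the second rule load any correct instance of $B$. So each step of a run, and the final test, can be simulated. Now apply Lemma 12. ∎

The second part of the next lemma is close to the classical results on four and five atoms. We give a proof because we need the exact shape of the matrix.

**Lemma 23.** *For function-free formulas, implication is undecidable in $\mathcal S(1,3)$ and in $\mathcal S(3,1)$, and satisfiability is undecidable in $\mathcal S(2,2)$.*

**Proof** Take the rules of Lemma 22, renamed apart. With new variables $e,e'$ and new tuples of variables $s,w,w_1,w_2,w_3$, put
$$
\begin{gathered}
H=\bigl(P(1,0,s,w,w)\leftarrow P(e,e',l_1,r_1,s),\ P(e',e,l_2,r_2,s)\bigr),\\
A_1=P(0,1,w_1,w_2,w_3),\quad A_2=P(1,0,\sigma,w,w),\quad A_3=P(1,0,\tau,w,w).
\end{gathered}
$$

The least Herbrand model of $H,A_1,A_2$ consists of the instances of $A_1$ and the ground atoms $P(1,0,s,w,w)$ with $s$ reachable. Indeed, in a true body of $H$ one atom begins with $0,1$ and imposes no further condition. The other begins with $1,0$ and says that one of the rules leads from a reachable state to $s$.

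The universal closure of $H$ is the Skolem form of a function-free clause $\phi$ with prefix $\forall x\forall y\exists z\forall\cdots\forall$. Let $\psi$ be the existential closure of $\neg A_1\vee\neg A_2\vee A_3$. Then $\phi\models\psi$ iff $I$ is solvable. This settles $\mathcal S(1,3)$. The equivalent question $\neg\psi\models\neg\phi$ settles $\mathcal S(3,1)$.

For $\mathcal S(2,2)$, consider the form $(a\wedge\neg b)\vee(c\wedge\neg d)$ with the network
$$(a,d):l_1\to r_1,\qquad(b,c):l_2\to r_2,\qquad(c,d):\sigma\to\sigma,\qquad(a,b):\tau\to\tau.$$
Each label has $(a,b)=(1,0)$ or $(c,d)=(1,0)$. In a proper labelling, the first alternative holds at instances of $\sigma$, propagates along both rules, and fails at instances of $\tau$. Conversely, if no instance of $\tau$ is reachable, we label reachable states by $10{*}{*}$ and the others by ${*}{*}10$. So the network encodes $I$.

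Lemma 14 gives atoms $P(t_a),P(t_b),P(t_c),P(t_d)$ whose only compound term is $f(x,y)$. Its sentence is equisatisfiable with the universal closure of
$$\bigl(Q(t_a,t_b)\vee Q(t_c,t_d)\bigr)\wedge\bigl(\neg Q(u,v)\vee\neg Q(v',u)\bigr),$$
where $u,v,v'$ are new tuples of variables. In one direction define $Q(u,v)$ as $P(u)\wedge\neg P(v)$. In the other define $P(u)$ as $\exists v\,Q(u,v)$. Replacing $f(x,y)$ by an existential variable, as before, gives a function-free member of $\mathcal S(2,2)$. ∎

**Theorem 24.** *Consider $\mathcal S(M,L)$ without equality and with unbounded arities.*

1. *With or without function symbols, satisfiability is decidable iff $M=1$ or $L=1$.*
2. *With function symbols, implication is decidable iff $ML=1$.*
3. *For function-free formulas, implication is decidable iff $ML\le2$.*

**Proof** Single clauses and conjunctions of literals have tame forms. Together with Lemma 23 this gives item 1 and the decidable case of item 2. The wild form of Example 1 is a form $R\wedge\neg R'$ both for $\mathcal S(1,2)$ and for $\mathcal S(2,1)$. So Corollary 19 gives the rest of item 2.

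For item 3, Theorem 21 decides $\mathcal S(1,2)$, and by contraposition $\mathcal S(2,1)$. If $ML\ge3$, then $L\ge3$, or $M\ge3$, or $M,L\ge2$. Lemma 23 covers all three cases. In the last one we ask whether a formula implies a contradiction $A\wedge\neg A$. ∎

## 7 Conclusion and Future Work

With function symbols and without equality, Definition 4 separates the decidable forms of a matrix from the undecidable ones. Each decidable form needs only a bounded number of unification tests, and every other form is as hard as full first-order logic.

For the function-free spaces $\mathcal S(M,L)$, an exact generality test that works for all arities exists precisely when a formula has at most two literals. In larger spaces, every sound and decidable notion of subsumption must miss some implications. At two literals, existential variables keep implication decidable while function symbols do not.

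Two questions remain. The first is the classification of all Boolean forms in function-free languages. Theorem 21 shows that it differs from the one with function symbols for implication, and Theorem 24 settles only the spaces $\mathcal S(M,L)$. The second concerns finite interpretations. The models constructed here are infinite, and we do not know whether finite satisfiability has the same dividing line.
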